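# A Decidability Dichotomy for Realizability of Constraint LTL with Difference Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Constraint LTL (CLTL) specifies sequences of numerical valuations by comparing variables at nearby positions. Realizability asks whether a system that chooses some of the variables can enforce a formula against an environment that chooses the others. Bhaskar and Praveen showed that, with order constraints, this is decidable over the reals and undecidable over the integers. We determine which sets of comparisons cause undecidability. We allow strict and non-strict difference constraints between variables, but no comparisons with constants. The constraints permitted in negation normal form are given by a weighted graph on the variables, while propositions and the depth of look-ahead are unrestricted. For every finite graph, over both the integers and the reals, realizability is undecidable if a directed path joins two cycles of opposite signs, and 2EXPTIME-complete otherwise. Over the integers, the weights are first adjusted according to who owns the variables.

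The method gives two further results for order constraints, with no restriction on which variables are compared. Realizability with both integer and real variables is 2EXPTIME-complete if all the integer variables belong to one player. Over the reals, it is also 2EXPTIME-complete to decide whether there is a finite-state controller with quantized inputs and finitely many output values, when the precision is not given in advance.

## 1 Introduction

Constraint LTL [9] extends LTL with comparisons between numerical variables at boundedly distant positions. In its realizability game, a system and an environment choose values for their variables in turn, and the system tries to satisfy a given formula. Bhaskar and Praveen [2] solved these games over dense orders and proved them undecidable over $(\mathbb Z,<,=)$. They recovered decidability for single-sided games, in which only the system's variables are compared across positions. They asked which other restrictions give decidability, and how winning strategies can be represented by machines.

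Consider a variant of their cloud example. The environment chooses a demand $x$ and the system chooses an allocation $y$. The formula
$$G\big((x<Xx\rightarrow y<Xy)\wedge x\le y\big)$$
says that the allocation grows when the demand grows, and always covers it. In negation normal form it uses three kinds of comparison: $\le$ between values of $x$, $<$ between values of $y$, and $\le$ from $x$ to $y$. We show that these three kinds already make realizability undecidable over the integers. The problem becomes decidable if any one of them is dropped, or if the demand ranges over the reals.

Other comparisons let the players interact in both directions and remain decidable over the integers. An example is given by the comparisons in this specification of rate-limited tracking:
$$G\,(|Xy-y|\le 1)\ \wedge\ \big(FG\,(x=Xx)\rightarrow FG\,(|y-x|\le 2)\big).$$
What separates the two examples is the signs of cycles in a graph of comparisons.

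**Contributions.** We prove the following.

1. Over $\mathbb Z$ and over $\mathbb R$, realizability for a fixed graph of difference constraints is undecidable if the graph has a *conflict*, that is, two cycles of opposite signs with one reachable from the other. Otherwise it is 2EXPTIME-complete. Over $\mathbb Z$ the criterion applies to the normalized graph of Section 2. The upper bound also holds when the graph is part of the input (Theorems 3 and 14).
2. With order constraints on integer and real variables, realizability is 2EXPTIME-complete if one player owns all the integer variables. Both players may have look-ahead variables, and any two variables may be compared (Theorem 10).
3. With order constraints over $\mathbb R$, the existence of a finite-state, finite-precision controller is 2EXPTIME-complete. Triply exponentially many quantization levels suffice and can be necessary (Theorem 17 and Proposition 18).

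The main new tool is the *sweep* of Section 5. A player's choice of a real number is replaced by a dialogue in which the opponent lists consecutive integer intervals until the player takes one. This moves all numerical choices to one side of the game.

**Related works.** With unrestricted difference constraints, even satisfiability is undecidable [6]. For gap-order constraints $u+w\le v$ with $w\ge0$, existential temporal properties are decidable [3], while branching-time model checking is undecidable [4, 13]. Exibard, Filiot and Khalimov [10] solve games over $(\mathbb N,\le)$ in which one player chooses data, and prove undecidability when both do. Other decidable forms of synthesis bound the number of registers of the implementation [7], forbid comparisons across positions [15], or concern fragments over finite traces [18]. Quantized control of linear hybrid systems is undecidable in general; see [12].

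We borrow several ideas. The encoding of counters in Section 3 follows undecidability proofs for max-plus automata due to Colcombet and to Almagor, Boker and Kupferman, with restarts as in Daviaud, Guillon and Merlet; see [1, 8]. The midpoints and exponential jumps of Section 4 come from [10]. That section is also close in spirit to games with bound guess actions [5]. Frames come from [9], and Lemma 2 resembles digitization [11].

## 2 Preliminaries

The players are `system` (she) and `environment` (he). Every numerical variable and every proposition is owned by one of them. A *constraint* has the form
$$X^iu+w\lhd X^jv,$$
where $u,v$ are variables, possibly equal, $w\in\mathbb Z$ is the *weight*, and $\lhd\in\{<,\le\}$. It holds at position $t$ if $u_{t+i}+w\lhd v_{t+j}$. Weights are written in binary and $i,j$ in unary. The largest exponent in a formula is its *$X$-length*, denoted $k$. An *order formula* has all weights zero.

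Formulas are in negation normal form. They are built from constraints, propositions and negated propositions with $\wedge,\vee,X,U$ and the dual of $U$. This loses nothing, since a negated constraint is a constraint and an equality is a conjunction of two. Formulas are therefore *monotone*: making more constraints true preserves satisfaction.

In each round `environment` chooses values for his variables and propositions, and then `system` chooses hers. She wins the play if it satisfies the formula. A player *wins a game* if that player has a winning strategy. A formula is *realizable* if `system` wins its game.

**Definition 1 (Comparison graphs).** A comparison graph $H$ is a finite directed multigraph whose vertices are variables and whose edges carry labels $(w,\lhd)$. The fragment $\mathrm{CLTL}[H]$ allows the constraint $X^iu+w\lhd X^jv$, for all $i,j$, when $H$ has an edge $u\to v$ labelled $(w,\lhd)$. It allows any propositions. The *graph of a formula* is the least $H$ whose fragment contains it.

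The weight of a cycle is the sum of its weights. The graph has a *conflict* if it has a positive cycle and a negative cycle, one of which is reachable from the other. The two cycles may share a vertex.

Conflicts can be detected in polynomial time by running the Bellman–Ford algorithm on the strongly connected components.

Over $\mathbb Z$, the constraints $s+w\le t$ and $s+(w-1)<t$ are equivalent. We call a constraint or an edge *normalized* if it is strict exactly when its right-hand variable belongs to `environment`. **Over $\mathbb Z$, conflicts always refer to the normalized graph.**

**Lemma 2 (Rounding).** If all constraints of a formula are normalized, then a player wins its game over $\mathbb Z$ iff that player wins it over $\mathbb R$.

*Proof.* We use two observations.

(a) If the values of `environment` are integers, rounding those of `system` down keeps true constraints true. Indeed, $s+w\le y$ implies $\lfloor s\rfloor+w\le\lfloor y\rfloor$, and $s+w<x$ implies $\lfloor s\rfloor+w<x$.

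(b) If the values of `system` are integers, rounding those of `environment` up keeps false constraints false. Indeed, $s+w>y$ implies $\lceil s\rceil+w>y$, and $s+w\ge x$ implies $\lceil s\rceil+w\ge\lceil x\rceil$.

By monotonicity, `system` turns a real winning strategy into an integer one by rounding its outputs down, using (a). She turns an integer one into a real one by rounding its inputs up, using (b). Likewise `environment` rounds his outputs up, using (b), or his inputs down, using (a). ∎

We use the following standard results.

- An LTL formula has an equivalent Büchi automaton of exponential size [17].
- A Büchi automaton with $s$ states has an equivalent deterministic parity automaton with $2^{O(s\log s)}$ states and $O(s)$ priorities [14]. Hence it has a complement with $2^{O(s\log s)}$ states.
- Parity games of size $n$ with $d$ priorities are positionally determined and can be solved in time $n^{O(d)}$ [19].
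- LTL realizability is 2EXPTIME-hard [16].

Propositions are always available, and finite-state strategies suffice for LTL. The last item therefore gives every 2EXPTIME lower bound in this paper.

## 3 Undecidability for Graphs with a Conflict

**Theorem 3.** If $H$ has a conflict, then realizability for $\mathrm{CLTL}[H]$ is undecidable. This holds over $\mathbb Z$ and over $\mathbb R$.

*Proof idea.* The opposing interests of the players force them to pass values almost exactly along edges, whoever owns the variables. Going round the first cycle a varying number of times gives additions, and conjunctions give maxima. The second cycle supplies a reference value with the same average drift.

*Proof.* By Lemma 2 we may work over $\mathbb R$. Take a two-counter machine with transitions of types $\mathrm{inc}_i$, $\mathrm{zero}_i$ and $\mathrm{dec}_i$. The last two are enabled when $c_i=0$ and when $c_i>0$, respectively. A *control path* leads from the initial state to the halting state and ignores the counters. It is undecidable whether some control path is a run from $c_1=c_2=0$.

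*Encoding the counters.* Consider infinite words $\#\pi_1\#\pi_2\cdots$, where each $\pi_j$ is a control path. Their letters act on a vector $d=(e,p_1,n_1,p_2,n_2)$, initially zero, by these simultaneous assignments.

| Letter | Action |
|---|---|
| $\#$ | all five entries become $e-1$ |
| $\mathrm{inc}_i$ | $p_i:=p_i+2,\quad n_i:=n_i-2$ |
| $\mathrm{zero}_i$ | $e:=\max(e,p_i)$ |
| $\mathrm{dec}_i$ | $e:=\max(e,n_i+2),\quad p_i:=p_i-2,\quad n_i:=n_i+2$ |

Let $e_0$ be the value of $e$ just after a $\#$. As long as the transitions are enabled, we have $e=e_0$, $p_i=e_0+2c_i$ and $n_i=e_0-2c_i$. The first disabled transition raises $e$ to at least $e_0+2$, and only $\#$ lowers $e$. So repeating a halting run makes $e\to-\infty$. If there is no halting run, then $e\to+\infty$ on every such word. Write $d(t)$ for the vector after $t$ letters.

*Gates.* A *gate* is a designated variable in a designated round. We also use the word for its value.

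- A *forward gate* $z$ has a *guard* $\bigwedge_l(z_l+w_l\lhd_l z)$, where the $z_l$ are earlier gates. Its *threshold* is $\max_l(z_l+w_l)$.
- A *backward gate* $z$ has a guard $z+w\lhd z'$, where $z'$ is an earlier gate. Its threshold is $z'-w$.

All guards will use edges of $H$.

The conflict gives a cycle $C$ through $u$ of weight $\alpha$ and a cycle $C'$ through $v$ of weight $\beta$, with $\alpha\beta<0$. It also gives a walk $W$ from $u$ to $v$, of weight $\gamma$ say. By prefixing $C$ we may assume that $W$ is nonempty. Put $L=3|\beta|$ and $L'=3|\alpha|$, so that $L\alpha+L'\beta=0$.

Divide the rounds into blocks of a fixed, sufficiently large length. Block $t$ has, at fixed offsets, five gates $A_j(t)$ on $u$, one for each entry of $d$, and a gate $B(t)$ on $v$. The gates of block $0$ have no guards. Put $a=A_e(0)$ and $b=B(0)$.

In the first round of block $t+1$, `system` announces a letter with her propositions. The following gates then occupy distinct later rounds of that block, each after the gates it depends on.

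- Write the action of the letter on entry $j$ as $\max_l(d_l+\delta_l)$, where $|\delta_l|\le2$. For each $l$ in this maximum, a chain of forward gates starts from $A_l(t)$ and follows $C$ for $L+\delta_l\operatorname{sgn}\alpha\ge1$ turns. These chains share their last gate, which is $A_j(t+1)$.
- A chain of backward gates starts from $B(t)$, follows $C'$ backwards for $L'$ turns, and ends in $B(t+1)$.
- A chain of forward gates starts from $A_e(t)$ and follows $W$, except for its last edge. That edge gives a constraint $\mathit{test}_t$ between the end of the chain and $B(t)$.

The first letter is $\#$, so the only gates of block $0$ that are used are $a$ and $b$. If every guarded gate equals its threshold, induction gives the following *ideal values* for $t\ge1$:
$$A_j(t)=a+tL\alpha+|\alpha|\,d_j(t),\qquad B(t)=b+tL\alpha .$$
The *slack* of $\mathit{test}_t$ is its right side minus its left side. Its ideal value is
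$$b-a-\gamma-|\alpha|\,e(t).\tag{1}$$

*The formula.* Let $\chi$ be a propositional formula saying that `system` marks the blocks correctly and announces a word $\#\pi_1\#\pi_2\cdots$. The winning condition says that $\chi$ holds and that at least one of the following holds:

- the guard of some gate owned by `environment` is true;
- the guards of all gates owned by `system` are true, and infinitely many tests are true.

Each guard and each test lies within two consecutive blocks, and all of them occur positively. So this condition can be written in $\mathrm{CLTL}[H]$.

*Correctness.* Suppose there is a halting run. Then `system` announces it repeatedly. At a gate of hers in round $r$, she plays the threshold plus $2^{-r}$ if it is a forward gate, and the threshold minus $2^{-r}$ if it is a backward gate. Her guards are true, and we may assume that those of `environment` are false. His forward gates are then at most their thresholds, and his backward gates are at least their thresholds. The errors sum to at most $1$. Hence every forward gate is at most its ideal value plus $1$, and every backward gate is at least its ideal value minus $1$. By (1) the slack tends to $+\infty$, and she wins.

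Suppose there is no halting run. Then `environment` plays the threshold minus $2^{-r}$ at his forward gates, and the threshold plus $2^{-r}$ at his backward gates. His guards are false. If $\chi$ and all guards of `system` hold, the opposite estimates show that the slack is at most (1) plus $2$. It tends to $-\infty$, and he wins. ∎

## 4 Register Games and Symbolic Plays

All our upper bounds use the following games.

**Definition 4 (Register games).** A register game has a finite control and finitely many real registers, initially $0$. The registers are divided into two *lines*, one for each player. There are three kinds of control state.

- At a *choice*, a specified player selects a successor state.
- At a *test*, two registers of the same line are compared, and the result determines the successor.
- At a *write*, a specified player puts a number into a specified register, on either line. In a *grid write* the number must be an integer. Grid writes on the line of a player $P$ are made only by $P$.

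The objective is given by a player and a Büchi automaton. That player wins exactly the plays whose sequence of control states is accepted.

The game has *magnitude* $N$ if it has at most $N$ registers, and its control and automaton each have at most $2^N$ states. The line of $P$ is *private* if every write on it is a grid write by $P$.

We impose rules on moves, such as copying a register, by tests that lead the offender to a losing sink.

A *slot* of a tuple of reals is either a singleton containing one of its values, or a maximal open interval containing none of them. The slots of two tuples with the same order type correspond in the obvious way.

For the rest of this section, both lines are private. The *symbolic game* has as positions a control state together with an order type for each line. At a write, the player selects a slot of the current values of that line. A symbolic play thus determines how the values of a line at time $t$ compare with those at time $t+1$.

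An *interval* of $P$ at time $t$ is a pair of registers on $P$'s line whose values satisfy $a<b$. We denote it by $(a,b)$. A *nested sequence* is a sequence $I_t\supseteq I_{t+1}\supseteq\cdots$ of intervals at consecutive times. Player $P$ is *exhausted at $t$* if some nested sequence of $P$ starting at $t$ has infinitely many strict inclusions. An exhausted player stays exhausted. Nobody is exhausted in a play with actual integers.

If $P$ is first exhausted at $t$, then $t>0$ and the step leading to $t$ is a write by $P$. Otherwise the nested sequence could be extended backwards. So the two players cannot be first exhausted at the same time. We declare that **the player who is exhausted first loses the symbolic play**. If neither is ever exhausted, the original objective decides.

**Lemma 5.** One of the players wins the symbolic game with a finite-memory strategy. The winner and the strategy can be computed in time $2^{2^{\mathrm{poly}(N)}}$.

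*Proof.* A Büchi automaton with $O(N^2)$ states, started at time $t$, checks exhaustion at $t$ by guessing the nested sequence. Its complement has $2^{\mathrm{poly}(N)}$ states.

Let $P$ be the player named in the objective. Then $P$ wins a symbolic play iff one of the following holds:

- at some time the opponent is exhausted and $P$ is not;
- $P$ is never exhausted and the objective automaton accepts.

This condition has a Büchi automaton with $2^{\mathrm{poly}(N)}$ states. Determinize it and solve the product parity game. ∎

Let $P$ be the winner, $\sigma$ this strategy, and $O$ the opponent. Let $n$ be the number of registers, and $m$ the number of pairs of a position and a memory state.

A *history* is a finite symbolic play consistent with $\sigma$, together with integer values for the writes of $O$ that lie in the selected slots. Its *spread* is the largest difference between two registers of $O$ at its end, or $0$ if $O$ has no registers.

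Let $I$ be an interval of $P$ at the end of a history $h$. Its *rank* $\rho(h,I)$ is the supremum of the number of strict inclusions in nested sequences that start at $I$, along histories extending $h$.

**Lemma 6 (Ranks are bounded).** If $h$ has spread $K$, then $\rho(h,I)<R(K):=mn^2(K+3)^n$.

*Proof.* Let $h$ end at time $t$, with the registers of $O$ in $[c,c+K]$. *Clip* the later values of $O$ by replacing those below this range with $c-1$ and those above it with $c+K+1$.

Suppose a nested sequence from $I$ has $R(K)$ strict inclusions. By the pigeonhole principle, two times separated by a strict inclusion agree on the position, the memory state, the register pair of the sequence, and the clipped values. Repeat the segment between these times forever. The resulting symbolic play is consistent with $\sigma$, and $P$ is exhausted at $t$ in it. Since $\sigma$ is winning, $O$ is exhausted at $t$ as well.

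Every step of this play after $t$ is a copy of a step of the extended history. Label it with the clipped values before and after that step. The labels of consecutive steps agree.

Consider any nested sequence of $O$ from time $t$. Its endpoints start with labels in $[c,c+K]$. Labels in this range are the true values in the step being copied. By induction the endpoints keep labels in this range, and each strict inclusion reduces their difference by at least $1$. So there are at most $K$ strict inclusions, a contradiction. ∎

**Proposition 7.** A register game with two private lines is won by the winner of its symbolic game. If the loser's line is empty, the winner has a strategy that uses only finite memory and the current register values. The first number written by this strategy has absolute value at most $2^{2^{2^{\mathrm{poly}(N)}}}$.

*Proof.* Player $P$ follows $\sigma$. When $\sigma$ selects a slot and the current spread is $K$, the number $z$ that $P$ writes is as follows.

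| Slot | $\{a\}$ | $(a,b)$ | $(a,\infty)$ | $(-\infty,b)$ |
|---|---|---|---|---|
| $z$ | $a$ | $\lfloor(a+b)/2\rfloor$ | $a+2^{R(K)}$ | $b-2^{R(K)}$ |

We show by induction that $z$ lies in the slot and that every interval of $P$ of rank $\rho$ has length at least $2^\rho$. Initially there are no intervals.

An interval that has the same endpoints as an interval of the previous step has no larger rank than that interval. So only a new value $z$ needs attention. For an unbounded slot, Lemma 6 gives the claim.

Consider a bounded slot $(a,b)$. Only one register is overwritten, so $a$ or $b$ survives the symbolic step and forms a smaller interval with the new value. Hence $(a,b)$ has rank at least $1$. This gives $b-a\ge2$ and $a<z<b$.

A new interval $(c,z)$ has $c\le a$ and is strictly contained in the old interval $(c,b)$. If the latter has rank $\rho$, then $(c,z)$ has rank at most $\rho-1$, and
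$$z-c\ \ge\ \lfloor(b-c)/2\rfloor\ \ge\ 2^{\rho-1}.$$
Intervals with left endpoint $z$ are handled in the same way.

The resulting play has integer values, so nobody is exhausted in it. As it is consistent with $\sigma$, it is won by $P$. If the line of $O$ is empty, then $K=0$ throughout, which gives the remaining claims. ∎

## 5 Decidability When One Player Owns All Integer Variables

We now allow both players to write on the same line.

**Lemma 8 (Sweep).** Let $\mathcal G$ be a register game of magnitude $N$ and let $P$ be a player. One can construct a game $\mathcal G'$ of magnitude $\mathrm{poly}(N)$ in which the line of $P$ is private and the other line is unchanged, such that whoever wins $\mathcal G'$ wins $\mathcal G$.

*Proof idea.* Each real value is replaced by an enclosing interval whose integer endpoints are supplied by $P$. We cannot force these intervals to have length one. Instead we resolve all uncertainty against $P$, so that longer intervals never help $P$.

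*Proof.* Let $O$ be the opponent of $P$. A *box* is a singleton $\{p\}$ or an open interval $(p,q)$, where $p<q$ are integers. In $\mathcal G'$, every register on the line of $P$ is replaced by two registers that store a box, initially $\{0\}$. The control stores an order type for the original registers and uses it to answer their tests. There are also a few auxiliary registers, one of which stays $0$.

Consider an open slot of the stored order type, bounded by registers with boxes $Z_a$ and $Z_b$. For a missing bound use $\{-\infty\}$ or $\{+\infty\}$. We say that a box $Z$

- *possibly meets* the slot if $Z\cap(a',b')\neq\emptyset$ for some $a'\in Z_a$ and $b'\in Z_b$ with $a'<b'$;
- *surely meets* the slot if this holds for all such $a',b'$.

Both are first-order properties of the endpoints in $(\mathbb R,<)$. They depend only on the order of the endpoints, so tests can check them.

A write on the line of $P$ is simulated as follows. The writer announces a slot, which determines the next order type. The new box is found by one of three rules.

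1. If the slot is a singleton, $P$ copies the box of a register that holds this value. For a grid write, that box must be a singleton.
2. If the slot is open and $P$ is the writer, $P$ supplies a box that surely meets it. For a grid write, this must be a singleton.
3. If the slot is open and $O$ is the writer, a *sweep* takes place. Player $P$ sets a cursor $c$ to $0$, and $O$ selects a direction. The following steps are then repeated:
   - $O$ may take the box $\{c\}$;
   - otherwise $P$ writes an integer $c'$ strictly beyond $c$ in the selected direction;
   - $O$ may take the open interval between $c$ and $c'$;
   - otherwise $P$ copies $c'$ into $c$.

   Player $O$ loses by never taking a box, or by taking one that does not possibly meet the slot.

Plays in which no rule is broken are judged by the objective of $\mathcal G$. The new automaton skips the auxiliary states, and also accounts for sinks and endless sweeps. The magnitude is polynomial in $N$.

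*Suppose $P$ wins $\mathcal G'$.* While playing $\mathcal G$, player $P$ maintains a play of $\mathcal G'$ that follows the winning strategy. The invariant is that the stored order type is the true one and that every true value lies in its box. Singleton slots clearly preserve it.

When $O$ writes $z$ in an open slot, the simulated $O$ announces this slot, sweeps towards $z$, and takes the box containing $z$. That box is reached, because the cursor moves by at least $1$ each time. It possibly meets the slot, as the true values witness.

When the strategy supplies a box for a write of $P$, that box meets the true slot. Player $P$ writes any point of the intersection. For a grid write, under rule 1 or rule 2, the box is a singleton, so the number written is an integer. Thus $P$ wins $\mathcal G$.

*Suppose $O$ wins $\mathcal G'$.* Call the boxes $\{p\}$ and $(p,p+1)$ *cells*. Player $O$ maintains a play of $\mathcal G'$ in which the stored order type is the true one and every box is the cell of the true value.

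Suppose $a<b$ and $a'<b'$, where $a,a'$ share a cell and $b,b'$ share a cell. Then some increasing bijection of $\mathbb R$ fixes all integers and maps $a',b'$ to $a,b$. So, under the invariant, a cell possibly meets a slot iff it surely meets it, iff it meets the true slot.

When $P$ writes $z$, the simulated $P$ announces the slot of $z$ and supplies its cell. This is a legal move. In a sweep, the simulated $P$ moves the cursor by exactly $1$. The winning strategy of $O$ eventually takes a cell that meets the true slot, and $O$ writes a point of the intersection. Singleton slots are again immediate. Thus $O$ wins $\mathcal G$. ∎

Applying the lemma to each player in turn, and then Lemma 5 and Proposition 7, gives the following.

**Corollary 9.** Every register game of magnitude $N$ is won by one of the players, and the winner can be computed in time $2^{2^{\mathrm{poly}(N)}}$.

**Theorem 10.** Consider order formulas in which each variable ranges over either $\mathbb Z$ or $\mathbb R$, and all integer variables belong to the same player. Their realizability problem is 2EXPTIME-complete.

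*Proof.* Use only the line of that player. Store the last $k+1$ values of each variable in $k+1$ registers, overwritten cyclically. Integer variables use grid writes. Propositions are selected at choice states, and their last $k+1$ valuations are kept in the control.

After round $t+k$, tests evaluate all constraints at position $t$. A Büchi automaton for the formula, with constraints treated as propositions, reads the results. This register game has polynomial magnitude, so Corollary 9 applies. ∎

If both players may own integer variables, the problem is undecidable by [2].

## 6 Decidability for Conflict-Free Graphs

Fix a formula whose graph has no conflict. By Lemma 2 we may work over $\mathbb R$. We reduce its game to a register game in three steps.

**Lemma 11 (Signs of weights).** In polynomial time one can change the weights to obtain a formula $\psi$ that is won by the same player, and partition the variables into $V_{\rm bot},V_+,V_-,V_{\rm top}$, such that:

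1. no edge enters $V_{\rm bot}$ from outside, no edge leaves $V_{\rm top}$, and no edge joins $V_+$ and $V_-$;
2. edges inside $V_+$ have nonnegative weights, edges inside $V_-$ have nonpositive weights, and all other edges have weight zero.

*Proof.* Let $V_{\rm bot}$ consist of the vertices that are not reachable from any nonzero cycle. Let $V_{\rm top}$ consist of the other vertices that cannot reach a nonzero cycle. Put each remaining vertex in $V_+$ if it is reachable from a positive cycle, and in $V_-$ if it is reachable from a negative one.

A remaining vertex reaches a nonzero cycle. As there is no conflict, it cannot be reachable from cycles of both signs. So $V_+$ and $V_-$ are disjoint and no edge joins them. The rest of item 1 follows from the definitions.

Each strongly connected component lies in one part. In a component outside $V_-$ there is no negative cycle. Fix a root of the component, and let $\pi(v)$ be the least weight of a walk from the root to $v$. In a component of $V_-$ there is no positive cycle, and we use the greatest weight.

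Substituting $v+\pi(v)$ for each variable $v$ gives an isomorphic game, in which an edge $u\to v$ has weight $w+\pi(u)-\pi(v)$. Inside a component, this is nonnegative in the first case and nonpositive in the second. Inside components of $V_{\rm bot}$ and $V_{\rm top}$ it is zero, since every edge there lies on a cycle of weight zero. Call the resulting formula $\psi'$.

It remains to treat edges between components. Number the components so that every such edge $u\to v$ has $\nu(u)<\nu(v)$. For $\lambda\in\mathbb Z$, let $\psi_\lambda$ be $\psi'$ with the weight of each such edge replaced by $\lambda(\nu(v)-\nu(u))$. Translating each $v$ by $\lambda\nu(v)$ shows that all the $\psi_\lambda$ have isomorphic games.

For large $\lambda$, monotonicity gives $\psi_\lambda\Rightarrow\psi'\Rightarrow\psi_{-\lambda}$. Hence a player wins $\psi'$ iff that player wins $\psi_0$. Take $\psi=\psi_0$. ∎

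The variables of $V_{\rm bot}$ and $V_{\rm top}$ may be compared with both $V_+$ and $V_-$. We next separate these two uses. Let the values of a round be chosen one at a time, starting with those of `environment`. The *stored values* of a variable are its last $k+1$ values, initially zeros.

In the *split game*, every $v\in V_{\rm bot}\cup V_{\rm top}$ is replaced by a plus copy and a minus copy, with the same owner as $v$. For $V_{\rm bot}$, consider the tuple of stored values of its plus copies and the tuple of stored values of its minus copies. The owner of $v\in V_{\rm bot}$ must put the two new values in corresponding slots of these tuples. The two tuples therefore always have the same order type. The same rule applies separately to $V_{\rm top}$.

A constraint that mentions $V_-$ is evaluated with the minus copies. Every other constraint is evaluated with the plus copies. The winning condition is $\psi$.

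**Lemma 12 (Splitting).** Whoever wins the split game wins the game of $\psi$.

*Proof.* Let $\bar a,\bar b,\bar c$ be tuples of the same order type, with $\bar a\le\bar b$ and $\bar a\le\bar c$ coordinatewise. We claim the following.

(i) For every $a$ there are $b,c\ge a$ in the corresponding slots of $\bar b$ and $\bar c$.

(ii) For all $b,c$ in corresponding slots of $\bar b$ and $\bar c$, there is $a\le b,c$ in the corresponding slot of $\bar a$.

Both are clear for singleton slots. Otherwise let the slots be $(a_1,a_2)$, $(b_1,b_2)$ and $(c_1,c_2)$, with infinite endpoints allowed. For (i), we have $a<a_2\le b_2,c_2$, so we take $b$ and $c$ high enough in their slots. For (ii), we have $a_1\le\min(b_1,c_1)<\min(b,c)$, so we take $a$ low enough in its slot. The mirror statements, with all inequalities reversed, hold as well.

Suppose `system` wins the split game. She maintains a split play that follows her strategy and agrees with the actual play on the propositions and on $V_+\cup V_-$. She also keeps these invariants:

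- the actual stored values of $V_{\rm bot}$ have the same order type as both copies, and are coordinatewise at most both;
- the actual stored values of $V_{\rm top}$ have the same order type as both copies, and are coordinatewise at least both.

Claim (i) and its mirror translate the moves of `environment`. Claim (ii) and its mirror translate her own.

A constraint inside one part has the same truth value in the two plays. Every other constraint leaves $V_{\rm bot}$ or enters $V_{\rm top}$. In the actual play, its left side is no larger and its right side is no smaller than in the split play. So every constraint that is true in the split play is true in the actual play, and she wins.

If `environment` wins the split game, he keeps the reversed inequalities. Then every constraint that is false in the split play is false in the actual play, and he wins. ∎

Put $V_+$ and the plus copies on the line of `system`. Put $V_-$ and the minus copies on the line of `environment`. No constraint compares the two lines. It remains to remove the nonzero weights.

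**Lemma 13 (Weights to grid writes).** One can construct a register game of polynomial magnitude whose winner wins the split game.

*Proof.* Write $s\ll t$ if there are integers $z,z'$ with $s\le z<z'\le t$. Then
$$t-s\ge2\ \Longrightarrow\ s\ll t\ \Longrightarrow\ t-s\ge1.$$
Choose a rational $\varepsilon>0$ with $\varepsilon|w|<1$ for all weights $w$. We obtain
$$
\begin{aligned}
s+3w\lhd t\ &\Longrightarrow\ s\ll t\ \Longrightarrow\ s+\varepsilon w\lhd t &&\text{if } w>0,\\
s+\varepsilon w\lhd t\ &\Longrightarrow\ \neg(t\ll s)\ \Longrightarrow\ s+3w\lhd t &&\text{if } w<0.
\end{aligned}
$$

Replace each constraint $s+w\lhd t$ of positive weight by $s\ll t$. All of these are on the line of `system`. By monotonicity, the new winning condition lies between the two conditions obtained by multiplying the weights on this line by $3$ and by $\varepsilon$. Scaling the values on this line shows that both of those games are isomorphic to the split game. So whoever wins the new game wins the split game.

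The same argument on the other line lets us replace each constraint of negative weight by $\neg(t\ll s)$. Call the result the $\ll$-game.

Implement the $\ll$-game with registers as in Theorem 10, enforcing the slot rules by tests. To evaluate an instance of $\ll$, the owner of its line makes two grid writes $z,z'$ into auxiliary registers. The instance is counted as true iff these numbers witness it.

The winner of this register game plays the $\ll$-game by simulating an opponent who supplies witnesses whenever they exist. If the winner is `system`, every constraint counted as true is true. If it is `environment`, every constraint counted as false is false. Monotonicity completes the proof. ∎

**Theorem 14 (Dichotomy).** Over $\mathbb Z$ and over $\mathbb R$, realizability for $\mathrm{CLTL}[H]$ is undecidable if $H$ has a conflict, and 2EXPTIME-complete otherwise. The upper bound holds uniformly for all formulas with a conflict-free graph. Over $\mathbb Z$, one of the players has a computable winning strategy for each such formula.

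*Proof.* Undecidability is Theorem 3. The upper bound follows from Lemmas 2, 11, 12 and 13 and Corollary 9.

The strategy of Proposition 7 is explicit. Each reduction translates the winner's strategy by a simulation. When the opponent plays rationals, these simulations can effectively make rational choices. Lemma 2 then gives a computable integer strategy. ∎

The criterion is especially simple for order formulas over $(\mathbb Z,<,=)$, the setting of [2]. After normalization, the weight of a cycle is
$$(\text{number of its originally strict edges})-(\text{number of its vertices owned by } \texttt{environment}).$$
In the cloud example, the loop at $x$ has weight $-1$, the loop at $y$ has weight $1$, and $x\le y$ joins them. The formula for cycle weights also gives two classes in which every pair of variables may be compared, across positions and in both directions.

**Corollary 15.** Over $\mathbb Z$, realizability is 2EXPTIME-complete for each of these classes of order formulas in negation normal form:

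(a) those in which every constraint whose right-hand variable belongs to `environment` is strict;

(b) those in which every constraint whose right-hand variable belongs to `system` is non-strict.

In particular, this holds for formulas that use only $<$, and for formulas that use only $\le$ and $=$.

*Proof.* All normalized weights are nonnegative in (a) and nonpositive in (b). ∎

The look-ahead constraints of single-sided games satisfy (a) vacuously. The future-blind variables of those games are reduced to finite moves in [2], and correspond to our propositions.

## 7 Decidability of Realizability by Finite Controllers over $(\mathbb R,<,=)$

A winning strategy over a dense order may need unbounded precision. We now ask whether a finite device suffices.

A *finite controller* consists of a finite nonempty set $C\subset\mathbb R$ of *levels* and a finite Mealy machine. In each round the machine reads the propositions of `environment` and, for each of his variables, the slot of $C$ containing its value. It outputs the propositions of `system` and a level for each of her variables. It *realizes* a formula if all resulting plays satisfy that formula. Neither $C$ nor the number of states is given. The controller cannot compare two inputs that fall in the same open slot, so it has imperfect information.

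For an order formula $\varphi$, we define a register game $\mathcal G_\varphi$. The line of `system` is private and the other line is empty. First `system` writes an integer $M\ge0$. All her later writes must lie in $[0,M]$. In each round the propositions are chosen as usual, and each variable receives a box.

- For a variable of `environment`, he takes $(-\infty,0)$, or $(M,\infty)$, or any box offered in an upward sweep from $0$. If the cursor reaches $M$, he must take $\{M\}$.
- For a variable of `system`, she writes a singleton.

The game stores the boxes of the last $k+1$ rounds, recording unbounded boxes in the control. After every round it tests the order of all their endpoints.

A *frame* is a total preorder on the terms $X^iv$ with $0\le i\le k$. It determines the truth of every constraint of $\varphi$. A frame *fits position $t$* if it is induced by some choice of reals from the boxes of rounds $t,\dots,t+k$. This depends only on the order of the endpoints.

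If no rule is broken, `environment` wins iff there is a sequence of frames such that:

- each frame fits its position;
- consecutive frames agree on the rounds they share;
- $\varphi$ is false on these frames and the chosen propositions.

A Büchi automaton of exponential size can guess the frames and check this. So $\mathcal G_\varphi$ has polynomial magnitude.

**Lemma 16.** A finite controller realizes $\varphi$ iff `system` wins $\mathcal G_\varphi$.

*Proof.* ($\Rightarrow$) After applying an increasing bijection of $\mathbb R$, we may assume that $C=\{0,\dots,M\}$. Then `system` writes $M$ and sweeps in unit steps. The boxes are the slots of $C$, so she can run the controller on them.

Suppose some sequence of frames makes `environment` win. We build reals in the boxes that induce all these frames. Start with a witness that the first frame fits. Given values up to round $t+k$, take a witness that the frame at $t+1$ fits. On rounds $t+1,\dots,t+k$, this witness and the given values have the same order type and the same slots of $C$. So an increasing bijection of $\mathbb R$ that fixes $C$ maps the former to the latter. Applying it to the last round of the witness extends the sequence. In the limit we get a play of the controller that violates $\varphi$, a contradiction.

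($\Leftarrow$) Take the strategy of Proposition 7, and let $M$ be its first write. It uses finite memory and keeps its registers in $[0,M]$, so it has finitely many configurations. These are the states of a controller with levels $C=\{0,\dots,M\}$.

For each input slot, the controller simulates an `environment` who takes the box containing that slot. Such a box is offered, because the boxes of a complete sweep partition $[0,M]$ and have integer endpoints. The controller then outputs the values and propositions chosen by the strategy.

The true frames of any resulting play fit their positions and agree on shared rounds. Since the strategy is winning, they satisfy $\varphi$. ∎

**Theorem 17.** For order formulas over $\mathbb R$, realizability by a finite controller is 2EXPTIME-complete. If a finite controller exists, one with at most $2^{2^{2^{\mathrm{poly}(|\varphi|)}}}$ levels can be constructed.

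*Proof.* Apply Lemma 5 and Proposition 7 to $\mathcal G_\varphi$, and use Lemma 16. ∎

**Proposition 18.** There are order formulas of size polynomial in $n\ge1$ that have finite controllers, but none with fewer than $2^{2^{2^n}}$ levels.

*Proof.* Let `system` own the variables $l,y,r$ and a proposition $\mathit{stop}$. Let `environment` own a proposition $d$. We require a binary search:
$$\Big(l<y<r\ \wedge\ (Xd\to Xl=l\wedge Xr=y)\ \wedge\ (X\neg d\to Xl=y\wedge Xr=r)\Big)\ U\ \mathit{stop}.$$

We delay $\mathit{stop}$ with the usual counter construction. Using $n$ address bits, `system` divides the rounds into rows of length $2^n$. Each row spells a binary number, least significant digit first. A carry bit is true where all earlier digits of the row are $1$. We require correct addresses and carries and a first row of zeros. We allow $\mathit{stop}$ only at the end of a row of ones.

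The `environment` can mark a position by raising a proposition in the following round. If he marks exactly one position, outside the first row, its digit must be the exclusive or of the digit and carry at the same address in the preceding row. All these conditions have polynomial size. In particular, having the same address as the unique mark is expressed by $\bigwedge_i(a_i\leftrightarrow F(\mathit{mark}\wedge a_i))$.

A finite controller wins by counting correctly and bisecting a sufficiently long integer interval.

Conversely, consider plays without marks. A winning controller never writes a wrong digit in them, since that digit could then be marked. So it does not stop before round $T=2^{2^n}$. The $2^T$ choices of $d$ in rounds $1,\dots,T$ lead to pairwise disjoint nonempty intervals $(l,r)$ in round $T$. Their left endpoints are distinct levels. ∎

## 8 Discussion and Future Work

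For fragments defined by a graph of difference constraints, decidability of realizability depends only on the signs of cycles and on reachability between them. Over $\mathbb R$ the criterion does not mention ownership. So realizability for $\mathrm{CLTL}[H]$ over $\mathbb R$ is decidable exactly when satisfiability is. Over $\mathbb Z$, each variable of `environment` lowers the weight of a cycle through it by one. This explains why integer order constraints have decidable satisfiability and undecidable realizability.

Our classification does not cover comparisons with constants, which break the translations and scalings of Section 6. It also does not classify fragments of a prescribed $X$-length, since the look-ahead used in Theorem 3 depends on the graph. Finally, Sections 5 and 7 treat order constraints only. It would be interesting to classify difference constraints in games that mix integer and real variables, and in the synthesis of finite controllers.
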